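# The Price of Non-Binary Rewards for Thompson Sampling in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether binary rewards are the worst case for Thompson Sampling (TS) in contextual bandits. Fix a family of mean rewards in $[1/4,3/4]$, with $K$ actions and i.i.d. contexts. Let $\mathsf B(T)$ be the largest Bayesian regret of TS over all priors when the rewards are binary, and let $\mathsf W(T)$ be its analogue over all reward laws on $[0,1]$ with the same means. First, we prove that $\mathsf W(T)\le T^{o(1)}\sqrt{T\log K}\,(\mathsf B(T)+1)$, with no assumption on the parameter space or the likelihoods. Then, we show that this factor is sharp up to $T^{o(1)}$: the regret can be logarithmic under every prior with binary rewards, and nearly $\sqrt{T\log K}$ with bounded ones. Finally, we deduce that non-binary rewards can square the learning time of TS, and that two is the exact exponent.

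## I. Introduction

In a contextual bandit, an agent repeatedly sees a context, takes an action, and receives a reward. Its *regret* is the reward it loses by not knowing the environment. *Thompson Sampling* (TS) [2] plays each action with the posterior probability that it is optimal.

Russo and Van Roy [3] bounded the regret of TS through the information ratio. Neu et al. [4] lifted this ratio to contextual bandits, mainly with binary rewards. Gouverneur et al. [1] then obtained bounds of the same form for sub-Gaussian rewards, and in particular for bounded ones. This raises the question of whether the last step is automatic. *Does a guarantee for TS with binary rewards, valid for every prior, imply one for bounded rewards with the same means?*

For the optimal policy the answer is yes. A reward $R\in[0,1]$ can be rounded to a $\mathrm{Ber}(R)$ bit, as in [5], and extra information cannot hurt an optimal agent [6]. Rounding, however, changes the TS algorithm. A non-binary reward may show that an action is not optimal, and TS then never plays it, however informative it is.

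That TS neglects informative actions under particular priors is well known [7, Section 8.2.2]. In the other direction, TS has guarantees that are insensitive to the reward law for linear means [8], and for the number of mistakes with independent arms [9]. We know of no comparison between the two worst cases for a general model. Our contributions are:

- A bound on the TS regret with bounded rewards in terms of its worst case with binary rewards (Theorem 1). Unlike the bounds in [1], [4], it involves no information ratio and no measure of the complexity of the parameter.
- A model without contexts where the regret is $O(\sqrt K\log K)$ for every prior and horizon with binary rewards, and $\Omega(K)$ with three-valued rewards (Theorem 2).
- A model where the regret is $O(\log T)$ for every prior with binary rewards, and $\Omega(\sqrt{T\log K/\log T})$ with bounded rewards (Theorem 3).
- The resulting price of non-binary rewards, both in regret and in learning time, up to subpolynomial factors (Section IV).

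## II. Preliminaries

### A. General Notation

All spaces are standard Borel, and $c,C$ are positive absolute constants that may change between occurrences. We write $\mathrm I$ for mutual information, $\mathrm{KL}$ for relative entropy, and $\mathrm{TV}$ for total variation. If $U\in[-1,1]$ is a function of $D$, Pinsker's inequality gives
$$\mathrm I(V;D)\ge\tfrac12\mathrm{Var}\big(\mathbb E[U|V]\big).\tag{1}$$
For any event $F$, the Donsker–Varadhan inequality gives
$$P(F)\le 2Q(F)+\mathrm{KL}(P\|Q).\tag{2}$$

### B. Problem Setting: Contextual Bandits

A *model* consists of a context law, a set of $K\ge2$ actions, a parameter space $\mathcal O$, means $f_\theta(x,a)\in[1/4,3/4]$, and a measurable optimal rule $\psi^\star(x,\theta)\in\arg\max_a f_\theta(x,a)$. A *problem* adds a prior for $\Theta\in\mathcal O$ and a reward kernel on $[0,1]$ with means $f_\theta(x,a)$. As in [1], the contexts $X_t$ are i.i.d. and independent of $\Theta$.

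Any problem with rewards in $[0,1]$ takes this form after the map $R\mapsto1/4+R/2$, which halves the regret and does not change the actions of TS. The binary benchmark below then refers to the rescaled means.

*1) The Thompson sampling algorithm:* Let $\hat H^t$ be the history before round $t$, and let $\pi_t$ be the posterior of $\Theta$ given $\hat H^t$. TS draws $\hat\Theta_t\sim\pi_t$, plays $\hat A_t=\psi^\star(X_t,\hat\Theta_t)$, and observes $R_t$.

*2) The worst-case regrets:* The gap is $\Delta_\theta(x,a)=\max_b f_\theta(x,b)-f_\theta(x,a)$, and the TS regret is $\mathbb E\sum_{t\le T}\Delta_\Theta(X_t,\hat A_t)$.

**Definition 1.** For a given model, $\mathsf B(T)$ is the supremum of the TS regret over all priors when the rewards are Bernoulli. $\mathsf W(T)$ is its supremum over all priors and all reward kernels.

*3) Notation specific to contextual bandits:* Let $X$ be an extra, independent context, and let $Z=(X,\psi^\star(X,\Theta))$. Then $\mathrm I(Z;\hat H^t)\le\log K$. Let $p_t$ be the law of $Z$ given $\hat H^t$. Given $\hat H^t$, the pair $(X_t,\hat A_t)$ has law $p_t$ and is independent of $\Theta$. The conditional regret of round $t$ is therefore $r_t=\iint\Delta_\theta(z)\,p_t(dz)\,\pi_t(d\theta)$.

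For each pair $z=(x,a)$, let $V_z\sim\mathrm{Ber}(\Delta_\Theta(z))$ be independent of the history given $\Theta$.

## III. Main results

In Section III-A we bound $\mathsf W$ in terms of $\mathsf B$. In Section III-B we construct two models that separate them. The lemmata are proved in the Appendix.

### A. Bounding the TS regret by its binary counterpart

**Theorem 1.** *For every model and all integers $T\ge1$ and $\ell\ge2$,*
$$\mathsf W(T)\le C\,\big(\mathsf B(\ell)+1\big)\Big(\frac T\ell+\ell\,e^{C(\log\ell)^{2/3}}\log K\Big).$$

The proof rests on the next lemma. It says that if TS has high regret and learns little for slightly more than $\ell$ rounds, then some prior keeps the binary regret high for $\ell$ rounds.

**Lemma 1.** *Let $\delta=1/400$. For each $\ell\ge2$ there is an integer $n=n(\ell)\le\ell e^{C(\log\ell)^{2/3}}$ with the following property. In any problem, put*
$$\epsilon=\mathrm I(Z;\hat H^{n+1}),\qquad\epsilon'=\int\mathrm I(V_z;\hat H^{n+1})\,p_1(dz).$$
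*If $n\epsilon\le\delta^2$, then $r_1\le\delta^{-2}\big((\mathsf B(\ell)+1)/\ell+\epsilon'\big)$.*

*Proof of Theorem 1:* Let TS run beyond round $T$. Put $J=\lfloor\log_2\ell\rfloor$ and $n_j=n(2^j)$ for $1\le j\le J$. Let $\epsilon_{t,j}$ and $\epsilon'_{t,j}$ be the quantities of Lemma 1 for the prior $\pi_t$ and the length $n_j$. Telescoping gives
$$\mathbb E\sum_{t\le T}\epsilon_{t,j}=\sum_{t\le T}\big(\mathrm I(Z;\hat H^{t+n_j})-\mathrm I(Z;\hat H^t)\big)\le n_j\log K.\tag{3}$$

To treat $\epsilon'_{t,j}$, fix $z=(x,a)$. Let $\iota_t\ge0$ be the expected decrease, given $\hat H^t$, of the posterior entropy of $V_z$ over the next $n_j$ rounds. Telescoping gives $\mathbb E[\sum_{t=s}^T\iota_t|\hat H^s]\le n_j$. Put $p^*_t=\max_{s\le t}p_s(a|x)$ and $p_0^*=0$. Then
$$\mathbb E\sum_{t\le T}p_t(a|x)\iota_t\le\mathbb E\sum_{s\le T}(p_s^*-p_{s-1}^*)\sum_{t=s}^T\iota_t\le n_j\,\mathbb E[p_T^*].$$
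Since $p_t(a|x)$ is a martingale in $[0,1]$, Doob's inequality gives $\mathbb E[p^*_T]\le p_1(a|x)(1-\log p_1(a|x))$. Summing over $a$ and averaging over $x$,
$$\mathbb E\sum_{t\le T}\epsilon'_{t,j}\le n_j(1+\log K).\tag{4}$$

Call $(t,j)$ *quiet* if $n_j\epsilon_{t,j}\le\delta^2$. Let $j_t$ be the largest $j$ for which $(t,j)$ is quiet, or $0$ if there is none. As $\mathsf B$ is nondecreasing and $r_t\le1$, Lemma 1 gives
$$r_t\le\delta^{-2}\Big((\mathsf B(\ell)+1)2^{-j_t}+\sum_{j\le J}\epsilon'_{t,j}\Big).$$
If $j_t<J$, then $(t,j_t+1)$ is not quiet. Hence (3) and Markov's inequality give
$$\mathbb E\sum_{t\le T}2^{-j_t}\le T2^{-J}+\delta^{-2}\sum_{j\le J}2^{1-j}n_j^2\log K.$$
The theorem follows from the last two displays, (4), and $n_j\le2^je^{C(\log\ell)^{2/3}}$. ∎

### B. Separating binary from bounded rewards

Both models hide a short secret behind many unknown signs. One observation masked by a sign is uninformative, while two observations masked by the same sign are informative. This device comes from coincidence-based testing [10]. A non-binary reward can stop TS from ever using a sign twice, much as an online erasure obstructs a property tester [11]. The main difficulty is to show that *no prior* has this effect when the rewards are binary.

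For the first model, let $K$ be a power of two and let $U$ be a $K\times K$ Hadamard matrix. There are no contexts. The parameter is $\theta=(i,\xi)\in[K]\times\{\pm1\}^K$, and
$$f_\theta(i)=\tfrac34,\qquad f_\theta(a)=\tfrac12+\tfrac1{16}\xi_a(1+U_{ia})\quad(a\ne i).$$

**Lemma 2.** *In this model, $\mathsf B(T)\le C\sqrt K\log K$ for every $T$.*

**Theorem 2.** *For every power of two $K\ge2$, there is a model without contexts such that $\sup_T\mathsf B(T)\le C\sqrt K\log K$, while $\mathsf W(T)\ge T/16$ for all $T\le K$. The lower bound holds with rewards in $\{0,3/4,1\}$.*

*Proof:* The upper bound is Lemma 2. For the lower bound, take the uniform prior. Let action $i$ pay $3/4$ deterministically, and let the other actions be Bernoulli.

Distinct suboptimal actions return independent fair bits, whatever $i$ is. By induction, until $i$ is played, its posterior is uniform on the unplayed actions. So round $t\le K$ is a mistake with probability $1-t/K$. Each mistake uses a fresh sign and has expected gap $1/4$. The regret is thus $\frac14\sum_{t\le T}(1-t/K)\ge T/16$. ∎

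For the second model, let $T$ be large and $T^7\le K\le2^T$. With a large absolute constant $C_0$, put
$$L=\lfloor\tfrac13\log_2K\rfloor,\quad N=2^{\lceil2\log_2T\rceil},\quad M=\big\lceil C_0\sqrt{T\log T/L}\,\big\rceil,\quad q=2^{-10}/M.$$
For large $T$ we have $N\le2^L$ and $2\le M\le T$.

- **Parameter.** It is $\theta=(w,\xi)\in\{0,1\}^{ML}\times\{\pm1\}^{ML}$. The string $w$ has blocks $w^1,\dots,w^M$ of length $L$, and $w^{<J}$ denotes its first $J-1$ blocks. Its last $\log_2N$ bits form the *secret* $\sigma\in[N]$.
- **Context.** It is a triple $(J,g,\chi)$ of independent variables. $J$ takes each of the values $0,\dots,M$ with probability $q$, and is blank otherwise. The hash $g$ is a uniformly random map from strings of length at most $ML$ to $[N]$. The vector $\chi$ is uniform on $\{\pm1\}^N$.
- **Action.** It is $(\tau,\gamma,u)\in[N]^2\times\{0,1\}^L$, so there are at most $K$ actions.
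- **Means.** The mean is $3/4$ except in two *costly* cases, both of which require $\tau\ne\sigma$. If $J=0$, it is $1/2$. If $J\ge1$, $\gamma=g(w^{<J})$ and $u\ne w^J$, it is $1/2+\chi_\sigma\xi_j/8$. Here $j\in[ML]$ is the position in $w$ of the first disagreement between $u$ and $w^J$.
- **Optimal rule.** It plays $(\sigma,g(w^{<J}),w^J)$ if $J\ge1$. Otherwise it plays $\sigma$ followed by fixed entries.

Fix $\theta$ and $\hat\theta$. If their secrets agree, $\psi^\star(X,\hat\theta)$ is never costly for $\theta$. Otherwise,
$$\mathbb P\big(\psi^\star(X,\hat\theta)\text{ is costly for }\theta\big)\le2q+Mq/N\le3q.\tag{5}$$
Indeed, a costly round requires that $J=0$, or that $J$ is the first block where $w$ and $\hat w$ differ, or that the hash collides.

**Lemma 3.** *In this model, $\mathsf B(T)\le C\log T$.*

**Theorem 3.** *For all large $T$ and all $T^7\le K\le2^T$, there is a model with at most $K$ actions such that*
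$$\mathsf B(T)\le C\log T\qquad\text{and}\qquad\mathsf W(T)\ge c\sqrt{T\log K/\log T}.$$

*Proof:* The upper bound is Lemma 3. For the lower bound, take the uniform prior and the following kernel. A round that is not costly pays a $\mathrm{Ber}(3/4)$ bit. A costly round with $J=0$ pays $1/2$. A costly round whose first disagreement is the $i$-th bit of its block pays $i/(4L)$ or $1-i/(4L)$, with the probabilities that give the right mean.

The reward thus reveals the *type* of the round, meaning whether it is costly and at which position, and at most one more bit. After a costly round at position $j$, TS knows $w_j$ and never disagrees there again. Each $\xi_j$ is therefore used at most once, so the corresponding bits are independent and fair. Hence the run can be generated from $w$ and an independent source $\omega$, which holds the contexts, the extra bits, and the randomness of TS. Given $\omega$, each sample $\hat\Theta_t$ is a function of the earlier types. Extend this function arbitrarily to impossible sequences.

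Consider an auxiliary run with the same $\omega$. Its types are computed as if $\tau\ne\sigma$ always held and rounds with $J=M$ were never costly. This run is independent of $\sigma$. The real run coincides with it, and never samples the true secret, unless one of three events occurs in the auxiliary run:

1. Some sample has secret $\sigma$. This has probability at most $T/N$.
2. In some round, $\hat w^{<M}\ne w^{<M}$ but their hashes agree. This has probability at most $T/N$.
3. In some round, $\hat w^{<M}=w^{<M}$.

The argument for (5) also applies to the auxiliary run. So it has more than $k=\lceil24qT\rceil$ costly rounds with probability at most $1/8$. Given $\omega$, at most $(TL+1)^k$ type sequences have $k$ or fewer costly rounds. The third event thus has probability at most
$$\tfrac18+T(TL+1)^k2^{-(M-1)L}.$$
We have $\log_2(8T)+k\log_2(TL+1)\le CT\log T/M$, while $(M-1)L\ge C_0^2T\log T/(2M)$. For large $C_0$, the display is at most $1/4$.

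In each round, the sampled secret is therefore wrong with probability at least $1/2$. Independently, $J=0$ with probability $q$, and the gap is then $1/4$. The regret is at least $qT/8\ge c\sqrt{TL/\log T}$. ∎

The ties between optimal actions in this model are inessential. Lower by $\eta$ the mean of every non-costly action other than $\psi^\star(x,\theta)$. The optimum becomes unique, and every likelihood changes by a factor $1+O(\eta)$. For fixed $T$, both regrets then change by $o(1)$ as $\eta\to0$, uniformly in the prior.

## IV. Applications

### A. The price in regret

**Corollary 1.** *Over all models with at most $K$ actions, uniformly for $T^7\le K\le2^T$,*
$$\sup\frac{\mathsf W(T)}{\mathsf B(T)+1}=T^{o(1)}\sqrt{T\log K}.$$
*The upper bound holds for every $K\ge2$.*

*Proof:* If $\log K\le T$, take $\ell=\max\{2,\lceil\sqrt{T/\log K}\rceil\}$ in Theorem 1. Otherwise use $\mathsf W(T)\le T$. The lower bound is Theorem 3. ∎

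### B. The price in learning time

**Corollary 2.** *If $\ell\ge2$ and $\mathsf B(\ell)+1\le\varepsilon\ell$, then $\mathsf W(T)\le C\varepsilon T$ for all $T\ge\ell^{2+o(1)}\log K$. The exponent $2$ cannot be lowered, even for a small constant $\varepsilon$, no contexts, and three-valued rewards.*

*Proof:* The first claim follows from Theorem 1. In Theorem 2, the hypothesis holds with $\ell=O(\sqrt K\log K/\varepsilon)$, whereas $\mathsf W(K)\ge K/16$. ∎

### C. Transferring regret rates

**Corollary 3.** *For a fixed model, $\mathsf W(T)=o(T)$ if and only if $\mathsf B(T)=o(T)$. If $\mathsf B(T)=O(T^\alpha)$ with $\alpha\ge0$, then $\mathsf W(T)\le T^{(1+\alpha)/2+o(1)}$. On the other hand, for infinitely many $T$ there is a model with $\mathsf B(t)\le\sqrt t$ for all $t$ and $\mathsf W(T)\ge c(T/\log T)^{2/3}$.*

*Proof:* For the first two claims, use $\mathsf B\le\mathsf W$ and Theorem 1, first with $\ell$ fixed and large, and then with $\ell=\lceil\sqrt T\rceil$.

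For the last claim, present the model of Theorem 2 with probability $q=1/(C\sqrt K\log K)$. Otherwise present a context in which every action pays a fair bit. Then $\mathsf B(t)\le\min\{qt,1/q\}\le\sqrt t$. By round $T=\lceil2K/q\rceil$, the first context has occurred at least $K$ times with probability at least $1/2$. So $\mathsf W(T)\ge K/32$. ∎

## V. Conclusion

Binary rewards are not the worst case for TS, even after maximizing over priors. An extension from binary to bounded rewards, such as that in [1], therefore needs its own argument: no general reduction preserves a $\sqrt T$ rate. Theorem 1 gives the reduction that does exist. Theorems 2 and 3 show that it is sharp, up to subpolynomial factors, for the regret ratio and for the learning time.

We did not determine the exact exponent into which a binary $\sqrt T$ rate can turn. It lies between $2/3$ and $3/4$. We also did not optimize the constants, which are large.

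## References

[1] A. Gouverneur, B. Rodríguez-Gálvez, T. J. Oechtering, and M. Skoglund, "Thompson sampling regret bounds for contextual bandits with sub-Gaussian rewards," arXiv:2304.13593, 2023.

[2] W. R. Thompson, "On the likelihood that one unknown probability exceeds another in view of the evidence of two samples," *Biometrika*, 1933.

[3] D. Russo and B. Van Roy, "An information-theoretic analysis of Thompson sampling," *JMLR*, 2016.

[4] G. Neu, J. Olkhovskaya, M. Papini, and L. Schwartz, "Lifting the information ratio: An information-theoretic analysis of Thompson sampling for contextual bandits," *NeurIPS*, 2022.

[5] S. Agrawal and N. Goyal, "Analysis of Thompson sampling for the multi-armed bandit problem," *COLT*, 2012.

[6] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, 1953.

[7] D. Russo, B. Van Roy, A. Kazerouni, I. Osband, and Z. Wen, "A tutorial on Thompson sampling," arXiv:1707.02038, 2017.

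[8] N. Hamidi and M. Bayati, "The elliptical potential lemma for general distributions with an application to linear Thompson sampling," arXiv:2102.07987, 2021.

[9] M. Sellke and G. Valiant, "Thompson sampling is 2-competitive for mistakes," arXiv:2607.12389, 2026.

[10] L. Paninski, "A coincidence-based test for uniformity given very sparsely sampled discrete data," *IEEE Trans. Inf. Theory*, 2008.

[11] I. Kalemaj, S. Raskhodnikova, and N. Varma, "Sublinear-time computation in the presence of online erasures," *ITCS*, 2022.

[12] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, 1995.

## Appendix: Proofs of lemmata

We first prove a concentration inequality in the spirit of Talagrand's control by several points [12]. Its proof combines the Hájek projection with Bennett's exponential moment bound.

**Lemma 4.** *Let $U_1,\dots,U_n$ be i.i.d., and let $G$ be a permutation-invariant event of probability at least $3/4$. Let $k,m\ge1$ be integers with $8k^2m/n\le\beta\le1/2$. Let $E$ and $F$ be sets of $m$-tuples such that changing at most $k$ entries of a tuple in $E$ always gives a tuple in $F$. Then*
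$$\mathbb P(U_{1:m}\in E)\le4\,\mathbb P(U_{1:m}\in F,\ G)+7\beta^k.$$

*Proof:* Let $h(u_{1:j})=\mathbb P(G^c|U_{1:j}=u_{1:j})$. Fix $u_{1:j}$ with $j<m$, and put $\zeta(u)=h(u_{1:j},u)-h(u_{1:j})$. By symmetry, for each $i>j$, $\zeta(U_i)$ is the projection of $1_{G^c}$ onto the centered functions of $U_i$. These spaces are orthogonal, so $\mathbb E\zeta^2\le1/(4(n-j))\le1/(2n)$. Call $u$ *dangerous* if $\zeta(u)>1/(4k)$. By Chebyshev's inequality, this has probability at most $\beta/m$.

Build $U'_{1:m}$ sequentially. Keep $U_{j+1}$ unless it is dangerous after $U'_{1:j}$. If it is, replace it by a draw conditioned on not being dangerous. There are $k$ or more replacements with probability at most $\binom mk(\beta/m)^k\le\beta^k$. The law of $U'_{1:m}$ has density at most $(1-\beta/m)^{-m}\le2$ with respect to that of $U_{1:m}$.

Let $\lambda=4k\log(1/\beta)$. Since $(e^x-1-x)/x^2$ is increasing,
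$$e^{\lambda\zeta}1\{\zeta\le1/(4k)\}\le1+\lambda\zeta+16k^2\zeta^2/\beta.$$
The right side has mean at most $1+1/m$. Hence $\mathbb E\,e^{\lambda(h(U'_{1:m})-h(\emptyset))}\le2e$, and so $\mathbb P(h(U'_{1:m})>1/2)\le2e\beta^k$. Finally,
$$\mathbb P\big(U'_{1:m}\in F,\ h(U'_{1:m})\le\tfrac12\big)\le2\,\mathbb P\big(U_{1:m}\in F,\ h(U_{1:m})\le\tfrac12\big)\le4\,\mathbb P(U_{1:m}\in F,\ G).$$
Adding the three bounds proves the lemma. ∎

### Proof of Lemma 1

Put
$$k=\lceil(\log\ell)^{1/3}\rceil,\quad\beta=e^{-2k^2},\quad\Lambda=8\cdot9^{k^2}/\beta,\quad N=\lceil8\Lambda\log\ell\rceil,\quad m=N\ell,\quad n=\lceil8k^2m/\beta\rceil.$$
Then $\beta^k\le\ell^{-2}$ and $\ell\le n\le\ell e^{C(\log\ell)^{2/3}}$. Write $\pi,p,r$ for $\pi_1,p_1,r_1$. We may assume that $\epsilon'+1/\ell\le\delta^2r$, since otherwise the claim holds. It then suffices to prove $\mathsf B(\ell)\ge r\ell/4$.

*Step 1: a static experiment.* Let $D$ record the contexts, actions, rewards $R_t$, and rounded bits $Y_t\sim\mathrm{Ber}(R_t)$ of $n$ rounds. Let $P$ be the law under TS. Let $S$ be the law when the context–action pairs are instead i.i.d. from $p$.

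The density $dP/dS$ is the product of the densities $dp_t/dp$ at the played pairs, so it is a function of $D$ alone. Hence the law $p_D$ of $Z$ given $D$ is the same under $P$ and $S$. We take a version that is invariant under permutations of the rounds. Also,
$$\mathrm{KL}(P_D\|S_D)=\sum_{t\le n}\mathrm I(Z;\hat H^t)\le\delta^2,$$
so $\mathrm{TV}(P_D,S_D)\le\delta$.

Let $G=\{\mathrm{KL}(p_D\|p)\le\delta/n\}$. Markov's inequality gives $P(G^c)\le\delta$, so $S(G^c)\le2\delta$. By (2), every event $F$ about $(Z,D)$ satisfies
$$S(F\cap G)\le2(p\otimes S_D)(F)+\delta/n.\tag{6}$$
Let $\mathcal G=\{\theta:S(G^c|\Theta=\theta)\le1/4\}$, so that $\pi(\mathcal G^c)\le8\delta$. The hard prior for binary rewards will be $\pi(\cdot|\mathcal G)$.

*Step 2: weighting by the regret.* Let $\nu(dz)=\mathbb E[\Delta_\Theta(z)]\,p(dz)/r$. This is a probability measure with $\nu\le p/r$. Let $\lambda_z$ and $\mu_z$ be the laws of $\Theta$ given $V_z=1$ and given $Z=z$, respectively. A superscript on $P$ or $S$ changes the law of $\Theta$ but not the policy. Then
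$$\int\mathrm{KL}(P_D^{\lambda_z}\|P_D)\,d\nu\le\epsilon'/r\le\delta^2,\qquad\int\mathrm{KL}(P_D^{\mu_z}\|P_D)\,d\nu\le\epsilon/r\le\delta^2.$$
For any $\lambda\ll\pi$ we have $dP^\lambda/dS^\lambda=dP/dS$. Therefore
$$\mathrm{TV}(P^\lambda_D,S^\lambda_D)=\int(1-dS/dP)_+\,dP_D^\lambda\le\delta+\mathrm{TV}(P^\lambda_D,P_D).$$
Moreover $\lambda(\mathcal G^c)\le4S^\lambda(G^c)$. Pinsker's inequality and the triangle inequality now give
$$\int\mathrm{TV}(S_D^{\lambda_z},S_D)\,d\nu\le4\delta,\qquad\int\lambda_z(\mathcal G^c)\,d\nu\le24\delta,\tag{7}$$
and the same two bounds for $\mu_z$.

*Step 3: binary posteriors rarely inflate an action.* For a list $e$ of triples (context, action, bit), let $\pi_e$ be the posterior obtained from $\pi$ with Bernoulli likelihoods. For $z=(x,a)$, put
$$\phi(z,e)=\pi_e\big(\theta\in\mathcal G,\ \psi^\star(x,\theta)=a\big)\big/p(a|x).$$
All likelihoods lie in $[1/4,3/4]$. So changing one triple changes $\phi$ by a factor of at most $9$.

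Let $E^*$ list the first $m$ triples of $D$, and let $u(s)=S(\Theta\in\mathcal G,\ \phi(Z,E^*)\ge s)$. The function $\phi$ is the density of $S(\Theta\in\mathcal G,(Z,E^*)\in\cdot)$ with respect to $p\otimes S_{E^*}$. Hence $(p\otimes S_D)(\phi\ge s)\le u(s)/s$.

Apply Lemma 4 given $(\Theta,Z)$, for $\Theta\in\mathcal G$, to the sets $\{\phi\ge9^ks\}$ and $\{\phi\ge s\}$. Together with (6), this gives
$$u(9^ks)\le7\beta^k+4\delta/n+8u(s)/s.$$
Iterating $k$ times from $s=8/\beta$ yields
$$u(\Lambda)\le15\ell^{-2}+8\delta/n.\tag{8}$$

*Step 4: simulating binary TS.* Put $\gamma(e)=\pi_e(\mathcal G)$. After the history $e$, binary TS with prior $\pi(\cdot|\mathcal G)$ draws its next pair with $p$-density $\phi(\cdot,e)/\gamma(e)$. We simulate it under $S$ by rejection sampling.

Split $E^*$ into $\ell$ groups of $N$ triples, and start with the empty list $E_1$. In step $t$, do the following.

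1. Stop if $\gamma(E_t)<1/2$.
2. Put $g_t=\min\{\phi(\cdot,E_t),\Lambda\}/\gamma(E_t)$ and $\alpha_t=\int g_t\,dp$. Stop with probability $1-\alpha_t$.
3. Accept each triple $(z,y)$ of group $t$ with probability $g_t(z)/(2\Lambda)$. Append the first accepted triple to form $E_{t+1}$. Stop if there is none.

Let $\mathcal R_t$ be the event that step $t$ is reached. Given $\Theta$, the law of $E_t$ on $\mathcal R_t$ is the Bernoulli likelihood times selection factors. These factors do not depend on $\Theta$, and they are at most those of binary TS. So this law is dominated by that of the binary TS history, and the posterior given $E_t$ and $\mathcal R_t$ is $\pi_{E_t}$.

It follows that rule 1 stops the simulation with probability at most $2\pi(\mathcal G^c)\le16\delta$. It also follows that $\phi(z,E_t)=\mathbb E_S[\phi(z,E^*)|E_t,\mathcal R_t]$. Jensen's inequality then gives
$$\mathbb E_S\Big[1_{\mathcal R_t}\int(\phi(z,E_t)-\Lambda)_+\,p(dz)\Big]\le u(\Lambda).$$
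Rules 2 and 3 stop step $t$ with conditional probability at most
$$1-\alpha_t+\alpha_te^{-N\alpha_t/(2\Lambda)}\le2(1-\alpha_t)+\ell^{-2},$$
and $1-\alpha_t\le2\int(\phi(z,E_t)-\Lambda)_+\,p(dz)$. By (8),
$$S(\mathcal R_t^c)\le16\delta+\ell\big(4u(\Lambda)+\ell^{-2}\big)\le109\delta.\tag{9}$$

*Step 5: the binary regret.* Fix $t\le\ell$, and let $b(z)=S(\mathcal R_t,\ \phi(z,E_t)<1/2)$. Bayes' rule gives
$$S^{\mu_z}\big(\Theta\in\mathcal G,\ \mathcal R_t,\ \phi(z,E_t)<\tfrac12\big)\le b(z)/2.$$
The left side is at least $b(z)-\mathrm{TV}(S_D^{\mu_z},S_D)-\mu_z(\mathcal G^c)$. So (7) gives $\int b\,d\nu\le56\delta$.

By the domination in Step 4, and since $\gamma\le1$ and $\pi(\mathcal G)\le1$, the regret of binary TS in round $t$ is at least
$$\mathbb E_S\Big[1\{\Theta\in\mathcal G,\mathcal R_t\}\!\int\!\Delta_\Theta(z)\phi(z,E_t)\,p(dz)\Big]\ge\frac r2\int S^{\lambda_z}\big(\Theta\in\mathcal G,\ \mathcal R_t,\ \phi(z,E_t)\ge\tfrac12\big)\,\nu(dz).$$
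By (7) and (9), the last integral is at least $1-(24+4+109+56)\delta\ge1/2$. Summing over $t\le\ell$ gives $\mathsf B(\ell)\ge r\ell/4$. ∎

### Proof of Lemma 2

Fix a prior, and let $A^\star$ be the optimal action, so that $p_t$ is its posterior. Given $\hat H^t$, let $g_t(a)$ be the information about $A^\star$ in one fresh reward of $a$. Let $g'_t(a)\le1$ be the additional information in a second one.

Apply (1) to $2R-1$. Its mean is $1/2$ if $A^\star=a$, and at most $1/4$ otherwise. Apply (1) also to the product of two such variables. Its mean given $A^\star=i$ is $1/4$ if $i=a$, and $(1+U_{ia})/32$ otherwise. We obtain
$$g_t(a)\ge\frac{p_t(a)(1-p_t(a))}{32},\qquad g_t(a)+g_t'(a)\ge2^{-10}\sum_{i,j}p_t(i)p_t(j)1\{U_{ia}\ne U_{ja}\}.\tag{10}$$
Call $a$ *light* in round $t$ if $p_t(a)\le1/(4\sqrt K)$. Call the round *diffuse* if the light actions have total mass $\lambda\ge1/2$.

*Rounds that are not diffuse.* Let $\Sigma=\sum_{a\text{ not light}}p_t(a)(1-p_t(a))$. Then $\Sigma\ge(1-\lambda)\lambda\ge\lambda/2$. By (10), the probability of a mistake is at most
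$$\Sigma+\lambda\le3\Sigma\le384\sqrt K\sum_ap_t(a)g_t(a).$$
By the chain rule, these rounds contribute at most $384\sqrt K\log K$ to the regret.

*Diffuse rounds.* Let $c_0=2^{-18}$ and $n=\lceil c_0\sqrt K\rceil$. We claim that if round 1 is diffuse, then
$$\epsilon:=\mathrm I(A^\star;\hat H^{n+2})=\sum_{t\le n+1}\mathbb E\sum_ap_t(a)g_t(a)\ge c_0^4/48.\tag{11}$$
This suffices. Open a window of $n+1$ rounds at every diffuse round that is not yet covered. By (11), applied to the current posterior, each window lowers the entropy of $A^\star$ by a constant in expectation. So the expected number of windows is at most $C\log K$.

To prove (11), we may assume $\epsilon\le c_0/147$. Let $p=p_1$, and let $\mathcal L$ be its set of light actions of positive probability. Since $U^\top U=KI$,
$$\sum_{a\in\mathcal L}p(a)\Big(\sum_{i\in\mathcal L}p(i)U_{ia}\Big)^2\le\frac{K}{4\sqrt K}\sum_{i\in\mathcal L}p(i)^2\le\frac\lambda{16}.$$
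Therefore
$$\sum_{a,i,j\in\mathcal L}p(a)p(i)p(j)1\{U_{ia}\ne U_{ja}\}\ge\tfrac12(\lambda^3-\lambda/16)\ge\tfrac3{64}.\tag{12}$$

Fix $1\le s\le t\le n$. Call $a$ *steady* at $t$ if $p_v(a)/p(a)\in[1/2,2]$ for all $v\le t$. The convex function $\varphi(u)=u\log u-u+1$ exceeds $1/7$ outside $[1/2,2]$. Doob's inequality for the submartingale $\varphi(p_v(a)/p(a))$ thus gives
$$\sum_ap(a)\,\mathbb P(a\text{ is not steady at }t)\le7\,\mathbb E\,\mathrm{KL}(p_t\|p)\le7\epsilon.$$
Combining this with (10) and (12),
$$\mathbb E\sum_{a\in\mathcal L\text{ steady at }t}p(a)g'_t(a)\ge2^{-12}\big(\tfrac3{64}-21\epsilon\big)-2\epsilon\ge3c_0-3\epsilon.\tag{13}$$

Next we show that one extra observation rarely changes the later actions much. Let $p_v^{a,y}$ be the posterior given $\hat H^v$ and an extra observation $(a,y)$. Then $p_v^{a,y}/p_v\in[1/3,3]$, and on this range $u-1-\log u\le3\varphi(u)$. Each $y\in\{0,1\}$ has predictive probability at least $1/4$. Hence $\sum_y\mathrm{KL}(p_v\|p_v^{a,y})\le12g_v(a)$.

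Let $M^{a,y}$ be the product of $p_v^{a,y}(\hat A_v)/p_v(\hat A_v)$ over the rounds $s\le v<t$ at which $a$ is steady. It has mean one, so
$$\mathbb P(M^{a,y}<\tfrac12)\le6\,\mathbb E[M^{a,y}-1-\log M^{a,y}]=6\,\mathbb E[-\log M^{a,y}].$$
Since $p(a)\le2p_v(a)$ while $a$ is steady, $\sum_ap(a)\,\mathbb P(\min_yM^{a,y}<1/2)\le144\epsilon$. Also, a given $a\in\mathcal L$ is both steady at $t$ and played before $t$ with probability at most $2p(a)(n-1)\le c_0/2$.

Let $E_{s,t}(a)$ be the event that $a$ is steady at $t$, is not played before $t$, and has $\min_yM^{a,y}\ge1/2$. Put $u_{s,t}(a)=\mathbb E[1_{E_{s,t}(a)}g'_t(a)]$. The last two estimates and (13) give $\sum_{a\in\mathcal L}p(a)u_{s,t}(a)\ge c_0$. Since $u_{s,t}\le1$, the Cauchy–Schwarz inequality gives
$$\sum_{a\in\mathcal L}p(a)^2u_{s,t}(a)\ge c_0^2/K.$$

Now take a value $h\in E_{s,t}(a)$ of $\hat H^t$, and insert $(a,y)$ as its round $s$. This gives a value $h^+$ of $\hat H^{t+1}$. Posteriors do not depend on the order of the observations, so
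$$\mathbb P(h^+)=\mathbb P(h)\,p_s(a)\,\mathbb P(y|h,a)\,M^{a,y}\ge\tfrac14\,\mathbb P(h)\,p(a)\,\mathbb P(y|h,a).$$
At $h^+$ we have $p_{t+1}(a)\ge p(a)/6$. The average of $g_{t+1}(a)$ at $h^+$ over $y\sim\mathbb P(\cdot|h,a)$ equals $g'_t(a)$ at $h$. For fixed $a$, the map $(h,s,y)\mapsto h^+$ is injective, because $a$ occurs exactly once in $h^+$. Therefore
$$\mathbb E\sum_ap_{t+1}(a)g_{t+1}(a)\ge\frac1{24}\sum_{s\le t}\sum_{a\in\mathcal L}p(a)^2u_{s,t}(a)\ge\frac{t\,c_0^2}{24K}.$$
Summing over $t\le n$ proves (11). ∎

### Proof of Lemma 3

Fix a prior. Call a round *diffuse* if every secret has posterior mass at most $1/8$. Open a window of $M$ rounds at every diffuse round $t\le T$ that is not yet covered.

*Rounds outside the windows.* Let $\rho>1/8$ be the largest posterior mass of a secret. By (5), the regret of the round is at most $6q(1-\rho)$. With probability $q\rho$, we have $J=0$ and TS names that secret. So by (1), the information gained about $\sigma$ is at least $q\rho^2(1-\rho)/8$. These rounds thus contribute at most $C\log N$.

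By (5), each window has expected regret at most $3qM\le1$. It remains to show that the expected number of windows is $O(\log T)$.

*A statistic for each window.* When window $i$ opens, choose a string $u_i$ that is a prefix of $w$ with posterior probability in $[1/4,1/2]$. To find one, descend to the heavier child until the mass is at most $1/2$. This ends because each full string has mass at most $1/8$.

Fix a block $J\in[M]$ and a secret $\tau$. Let $\mathcal S$ be the set of parameters with prefix $u_i$ and secret other than $\tau$. Its initial posterior mass is at least $1/8$. Put $\kappa=1/100$, and flag round $s$ of the window as follows.

- If $\pi_s(\mathcal S)\ge\kappa$, flag it with probability $\kappa1\{\hat\Theta_s\in\mathcal S\}/\pi_s(\mathcal S)$.
- Otherwise, call the round *invalid* and flag it with probability $\kappa$.

A round is *marked* if it is flagged and $J_s=J$. This has probability $\kappa q$, independently of $\Theta$ and the past. Let $\Psi_i(J,\tau)$ be the product of $(2R_s-1)\chi_{s,\tau}$ over the first two marked rounds, or $0$ if there are fewer. We claim that, given $\Theta$ and the past at the opening,

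- (a) $\mathbb E\Psi_i(J,\tau)=0$ if $\sigma\ne\tau$;
- (b) $\mathbb E\Psi_i(J,\tau)\ge c_1$ if $\sigma=\tau$ and $w$ first disagrees with $u_i$ in block $J$, for an absolute constant $c_1>0$.

Claim (a) holds because neither the marks nor the rewards depend on $\chi_{s,\tau}$.

For (b), let $j$ be the position of that disagreement. In a valid marked round, $(2R_s-1)\chi_{s,\tau}$ has conditional mean $\xi_j/4$. Condition on the first two marks being at $s<t$. Round $s$ changes the posterior mass of $\mathcal S$ by a factor of at most $3$. Any other round $v<t$ changes its logarithm by at most $2(b_v+b'_v)$. Here $b_v$ and $b'_v$ are the probabilities, under $\pi_v$ and $\pi_v(\cdot|\mathcal S)$, that the played pair is costly.

By (5), each of $b_v$ and $b'_v$ has conditional mean at most $4q$ given that round $v$ is unmarked. The total of these changes thus has mean at most $16qM=1/64$. So with probability at least $63/64$, the mass of $\mathcal S$ stays above $1/(24e)>\kappa$, and both marks are valid.

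If the factors from invalid marks were replaced by independent signs of mean $\xi_j/4$, the product would have mean $1/16$. The conditional mean of $\Psi_i(J,\tau)$ is therefore at least $1/16-2/64=1/32$. Two marks occur with probability at least an absolute constant, because $M\ge2$ and $\kappa qM$ is constant. This proves (b).

*Counting the windows.* For a string $v$, let $\mathcal I(v)$ be the set of windows $i$ in which $u_i$ and $v$ disagree at some common position. Let $J_i(v)$ be the block of the first such position. Let $Q=\lceil C\log T\rceil$. Once the first $Q$ windows of $\mathcal I(v)$ are complete, define $\mathrm{score}(v,\tau)$ as the average of $\Psi_i(J_i(v),\tau)$ over them.

Let $\bar w_{1:j}$ be $w_{1:j}$ with its last bit flipped. Call a parameter *consistent* at time $t$ if, for all $j$ and all $\tau\ne\sigma$,
$$\mathrm{score}(w_{1:j},\sigma)>c_1/2\qquad\text{and}\qquad\mathrm{score}(\bar w_{1:j},\tau)<c_1/2,$$
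whenever these scores are defined before round $t$. By (a), (b) and Azuma's inequality, $\Theta$ is inconsistent at time $t$ with probability at most $MLNe^{-Qc_1^2/8}\le T^{-2}$. The same bound holds for $\hat\Theta_t$, because $\Theta$ and $\hat\Theta_t$ have the same law given the history, the earlier samples, and the flags.

Suppose that both are consistent at time $t$ and have different secrets. Then $w\ne\hat w$. Let $j$ be their first disagreement, so that $w_{1:j}$ is $\hat w_{1:j}$ with its last bit flipped. If $\mathrm{score}(w_{1:j},\sigma)$ were defined, it would be both above and below $c_1/2$. So $\mathcal I(w_{1:j})$ has fewer than $Q$ complete windows, and by symmetry so does $\mathcal I(\hat w_{1:j})$. Every window in which $u_i$ is not a prefix of $w$ lies in one of these two sets.

Call window $i$ *telling* if $u_i$ is not a prefix of $w$ and the first sample of the window has a wrong secret. Apply the previous paragraph at the opening of the last telling window. With probability at least $1-2/T$, there are at most $2Q$ telling windows, so their expected number is at most $2Q+2$. Given the past, each window is telling with probability at least $1/2-1/8$. The expected number of windows is therefore at most $\frac83(2Q+2)=O(\log T)$. ∎
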